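# Stein Point MCMC Can Be Exponentially Slower than Monte Carlo

Claude

*Autonomous unpublished manuscript*

**Abstract.** A point set represents a distribution well if it integrates test functions accurately. Stein Point Markov chain Monte Carlo (SP-MCMC) builds such a set by drawing several candidates for each point and keeping the one that gives the smallest kernel Stein discrepancy. Its guarantees concern that discrepancy, whereas the independent evidence of its accuracy is measured in the energy distance. This paper asks whether selection at least preserves the Monte Carlo rate in the latter sense, and proves that it does not. For a fixed strongly log-concave target with Lipschitz score, the Wasserstein and energy errors decay no faster than a power of $1/\log n$, although the discrepancy is of order $n^{-1/2}$. Along a subsequence, even a second moment can converge this slowly. For Gamma, Beta and Dirichlet targets, keeping the better of just two exact samples already causes a logarithmic slowdown.

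## 1 Introduction

We study the approximation of a distribution $P$, with density $p$ on an open convex set $\mathcal X\subseteq\mathbb R^d$, by an empirical measure $\hat P_n=\frac1n\sum_{i=1}^n\delta_{x_i}$. Stein Points (SP; Chen et al., 2018) choose each $x_j$ by greedy minimisation of a kernel Stein discrepancy (KSD). SP-MCMC (Chen et al., 2019) restricts the minimisation to $m_j$ states of a Markov chain. With $m_j=n$ and a Langevin chain, Chen et al. (2019) bound the mean squared KSD by $O(\log n/n)$. Liu et al. (2026) give a recent account.

To compare methods impartially, Chen et al. (2019) use a different criterion, the energy distance. This suggests a question. The candidates already form a Monte Carlo sample from $P$. *Is the selected set at least as accurate as that sample, when accuracy is not measured by the objective?*

Earlier work on the limitations of KSD does not decide this:

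- **Comparison of metrics.** The inverse multiquadric (IMQ) KSD controls weak convergence (Gorham & Mackey, 2017), but need not control moments (Kanagawa et al., 2022). Smooth kernel norms also give poor control of Wasserstein distances (Vayer & Gribonval, 2023). These negative results concern specially constructed measures, and do not show that an algorithm produces them.
- **Separated modes.** Score-based methods are insensitive to the weights of distant modes (Wenliang & Kanagawa, 2020). The targets below have no separated modes.
- **Small samples.** The closest work is that of Bénard et al. (2023) on Stein thinning (Riabiz et al., 2022). They show that the diagonal of the Stein kernel favours regions where the score is small, provided the sample size is below a threshold.

We know of no earlier asymptotic lower bound showing that greedy Stein points lose the Monte Carlo rate on a fixed log-concave target. We prove the following, for the IMQ kernel:

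- There is a strongly log-concave target with Lipschitz score on which exact SP, and SP-MCMC with long chains, have Wasserstein error at least $c(\log n)^{-4}$. This holds for each of the initialisation criteria `LAST`, `RAND` and `INFL`. The target can be arbitrarily close to a Gaussian.
- For a similar target, the second moment is overestimated by at least $c(\log n)^{-5}$ for infinitely many $n$.
- With any fixed number $m\ge2$ of independent candidates, the sample mean can keep a constant bias until $n=e^{\sqrt L}$, on a smooth target whose score is $O(L)$-Lipschitz.
- With the same candidates, convergence is no faster than polylogarithmic for classical targets in every dimension.

Section 2 fixes notation, Section 3 constructs the targets and Section 4 checks the hypotheses in examples. The theorems appear in Section 5, and their limitations are discussed in Section 6.

## 2 Background

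### 2.1 Discrepancies

Write $Pf=\int f\,\mathrm dP$, $s=\nabla\log p$ and $I=P|s|^2$. We assume that $I<\infty$ and that $P$ has a finite mean. The base kernel is
$$k(x,y)=\kappa(x-y),\qquad \kappa(z)=(1+|\Lambda^{-1/2}z|^2)^\beta,\qquad \beta\in(-1,0),\quad \Lambda\succ0 .$$
Its reproducing kernel Hilbert space on $\mathbb R^d$ is $\mathcal K$, and $\|\cdot\|$ denotes the norm of $\mathcal K$ or $\mathcal K^d$. The Stein operator is $\mathcal Ag=\nabla\cdot g+s\cdot g$. We assume the Stein identity $P(\mathcal Ag)=0$ for $g\in\mathcal K^d$, which holds in all our examples by integration by parts.

Put $\xi_x=s(x)k(x,\cdot)+\nabla_xk(x,\cdot)$. Then $\mathcal Ag(x)=\langle g,\xi_x\rangle$, and the Stein kernel $k_0(x,y)=\langle\xi_x,\xi_y\rangle$ satisfies
$$k_0(x,x)=|s(x)|^2+c_k,\qquad c_k=2|\beta|\operatorname{tr}\Lambda^{-1}.$$
With $g_j=\sum_{i\le j}\xi_{x_i}$, the KSD of $\hat P_n$ is $\|g_n\|/n$.

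Let $\mathcal P$ be the class of distantly dissipative distributions with Lipschitz score. For $d=1$ and $P\in\mathcal P$, any sequence of probability measures whose KSD tends to zero converges weakly to $P$ (Gorham & Mackey, 2017, Thm. 8).

Accuracy is measured by the 1-Wasserstein distance $W_1$ and by the energy distance. In terms of characteristic functions, the latter is
$$E_P(Q)=c_d\int|\phi_Q(\omega)-\phi_P(\omega)|^2\,|\omega|^{-d-1}\,\mathrm d\omega$$
(Székely & Rizzo, 2013). By Cauchy–Schwarz, every $\varphi\in C_c^\infty$ satisfies
$$|Q\varphi-P\varphi|^2\le C\,E_P(Q)\int|\hat\varphi(\omega)|^2|\omega|^{d+1}\,\mathrm d\omega. \tag{1}$$
Independent sampling is unbiased and gives $\mathbb E\,E_P(\hat P_n)=O(1/n)$.

### 2.2 SP-MCMC

Fix $x_1\in\mathcal X$. For $j\ge2$ define
$$F_j=\mathcal Ag_{j-1}+\tfrac12(|s|^2+c_k),\qquad \bar k=\tfrac12(I+c_k),$$
so that
$$\|g_j\|^2=\|g_{j-1}\|^2+2F_j(x_j),\qquad PF_j=\bar k. \tag{2}$$
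Exact SP minimises $F_j$ over $\mathcal X$. SP-MCMC minimises it over $m_j$ states of a $P$-invariant chain. The chain starts from an earlier point: the last one, a random one or the most influential one. In *i.i.d. SP-MCMC* the candidates are independent draws from $P$, so that $m_j=1$ gives plain Monte Carlo. Ties may be broken arbitrarily.

## 3 Methodology

Section 3.1 specifies the searches covered by the first two theorems, and Section 3.2 describes their targets. Throughout this section $\mathcal X=\mathbb R$.

### 3.1 Long Searches

Fix $\alpha\in(0,1)$ and put $a=3/(1-\alpha)$. A *long search* produces $n$ points, for each $n$, in one of three ways:

1. by exact SP;
2. by i.i.d. SP-MCMC with $\min_jm_j\ge(\log n)^{2a+3}$;
3. by SP-MCMC with $\min_jm_j\ge(\log n)^{2a+3}$, any rule for choosing the starting state among the earlier points, and a fixed transition kernel that is $V$-uniformly ergodic for $V(x)=1+|x|$.

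In the third case we use only that the law after $t$ transitions from $y$ is within $CV(y)\rho^t$ of $P$ in total variation, for some $\rho<1$. The choice $m_j=n$ is included.

### 3.2 Rippled Targets

Let $\mathcal L\subset\mathcal P$ consist of the distributions with $s\in C^1$ and $-s'$ bounded between two positive constants. Let $\mathcal L_\infty$ be the subclass in which $s$ is smooth and each of $s',s'',\dots$ is bounded.

For $x\ne0$, let $A_x$ be the half-line that starts at $x$ and points away from the origin. Define
$$r(x)=\frac{-2\operatorname{sgn}(x)p'(x)-\int_{A_x}s^2\,\mathrm dP}{P(A_x)},\qquad \gamma(P)=\int\max(r,-I)\,\mathrm dP .$$

We start from $P_0\in\mathcal L_\infty$, with score $s_0$, such that $\gamma(P_0)>c_k$. For a set of scales $J\subseteq\mathbb N$, the target $P_J$ has score
$$s(x)=s_0(x)+\epsilon\,\chi(x)\sum_{i\in J}\delta_i^{1+\alpha}\psi(x/\delta_i),\qquad \delta_i=b^{-i}. \tag{3}$$
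This is a Weierstrass-type series. The function $\chi$ is an odd cut-off, $\psi$ is periodic with a narrow peak at each integer, and $b$ is a large integer. They are specified in Appendix A.1.

**Remark 1 (Why the points find the ripples).** At most iterations, $g_{j-1}$ behaves like a bounded polynomial of degree $O(\log n)$. On finer scales, $F_j$ is therefore nearly an affine function plus $g_{j-1}+s$ times the ripples. Its minimiser sits at an extreme of a ripple unless this coefficient is close to zero. The kernel cannot resolve the resulting clustering, so later iterations do not undo it.

**Remark 2 (The role of $\gamma$).** Little is known about the trajectory $(g_j)$, and the coefficient could conceivably vanish at exactly the selected points. The inequality $\gamma>c_k$ excludes this: the increments in (2) would then be negative on average, whereas $\|g_n\|^2\ge0$.

## 4 Examples

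### 4.1 Gaussian Base

For $\mathcal N(0,1)$ we have $r(x)=|x|H(|x|)-1$, where $H$ is the normal hazard rate. Sampford (1953) proved that $H(x)\ge(3x+\sqrt{x^2+8})/4$ for $x\ge0$. Bounding the square root below by $\sqrt8$ and rescaling gives
$$\gamma(\mathcal N(0,\sigma^2))\ge(\pi^{-1/2}-\tfrac14)\sigma^{-2}>0.31\,\sigma^{-2}.$$
Thus every IMQ kernel admits a Gaussian base. For $\beta=-1/2$ it suffices that $\Lambda\ge4\sigma^2$.

### 4.2 Covariance Preconditioning

Chen et al. (2019) set $\Lambda$ to approximate the variance of the target. Consider $p(x)\propto\min(e^{x},e^{-Mx})$ with $M\ge1$. Here $r=s^2$, so $\gamma=I=M$, and the variance is $1+M^{-2}$. Hence
$$\gamma\cdot\operatorname{Var}=M+M^{-1}>2|\beta| .$$
Mollifying the score and subtracting a small multiple of $x$ gives a member of $\mathcal L_\infty$. By Fatou's lemma, the strict inequality survives if these changes are small enough.

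The rule $\Lambda=\operatorname{Var}$ is therefore covered for every $\beta$, already with the symmetric choice $M=1$. Any fixed multiple of the variance is covered by taking $M$ large. The constants in our proofs are locally uniform in $\Lambda$, so the variance may be that of the rippled target.

### 4.3 Langevin Chains

For $P\in\mathcal P$ and small step size $h$, the Metropolis-adjusted Langevin algorithm (MALA) is $V$-uniformly ergodic with $V=1+|x|$, provided it is inwardly convergent (Chen et al., 2019, Thm. 3). For inward convergence it suffices that, with probability tending to one as $|x|\to\infty$, the proposal from $x$ is closer to the origin and has acceptance ratio at least one.

This holds throughout $\mathcal L$. Suppose $\mu\le-s'\le L$, and write $v=\frac h2s(x)+\sqrt hZ$, $y=x+v$ and $D=s(y)-s(x)$. The log acceptance ratio is
$$\int_x^y(s(z)-s(y))\,\mathrm dz+\frac{\sqrt h}2ZD-\frac h8D^2\ \ge\ \Big(\frac\mu2-\frac{hL^2}8\Big)v^2-\frac{\sqrt h}2L|Zv| .$$
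Take $h<4\mu/L^2$ and fix $Z$. For large $|x|$ the right side is positive and $|y|<|x|$. Thus MALA with a small step size is admissible in Section 3.1.

## 5 Theoretical Results

The first result concerns a single target that satisfies the assumptions of the existing convergence theory. It is proved in Appendix A.1.

**Theorem 1 (Logarithmic Lower Bound).** *Let $P_0\in\mathcal L_\infty$ satisfy $\gamma(P_0)>c_k$, let $\alpha\in(0,1)$ and put $a=3/(1-\alpha)$. There is a target $P\in\mathcal L$, with $s-s_0$ compactly supported and as small as desired in $C^{1,\alpha}$, and a constant $c>0$, such that every long search satisfies*
$$\mathbb E\,W_1(\hat P_n,P)\ge c(\log n)^{-a},\qquad \mathbb E\,E_P(\hat P_n)\ge c(\log n)^{-2a}$$
*for all large $n$. The same bounds hold for the mean measure $\mathbb E\hat P_n$. The KSD of $\hat P_n$ is nevertheless $O(n^{-1/2})$ in probability.*

For $\alpha=1/4$ we have $a=4$. Wasserstein accuracy $\varepsilon$ then requires $\exp(c\varepsilon^{-1/4})$ points, whereas $O(\varepsilon^{-2})$ independent samples suffice. The error is a bias, so pooling independent runs does not remove it.

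The clustering behind Theorem 1 occurs on very fine scales. However, the selected points see a distorted score, and the algorithm changes the overall shape of the sample to compensate. Smooth integrands are therefore affected too, as shown in Appendix A.2.

**Theorem 2 (Biased Second Moment).** *Under the hypotheses of Theorem 1, there is a target $P\in\mathcal L$, with $s-s_0$ compactly supported and as small as desired in $C^{1,\alpha}$, a quadratic $f(x)=x^2-\ell x$ and a constant $c>0$, such that every long search satisfies*
$$\mathbb E\,\hat P_nf-Pf\ge c(\log n)^{-a(1+\alpha)}$$
*for infinitely many $n$. If $P_0$ is symmetric about the origin, then so is $P$, and $\ell=0$.*

The remaining results allow as few as two candidates and hold for every IMQ kernel. They are proved in Appendices A.3 and A.4.

**Theorem 3 (Persistent Bias in the Mean).** *Let $d=1$ and fix $m\ge2$. There are $c,C,n_0>0$ with the following property. For every large $L$ there is a smooth target $P\in\mathcal P$, whose score is $CL$-Lipschitz and whose log density is uniformly within $C/L$ of that of $\mathcal N(0,1)$, such that i.i.d. SP-MCMC with $m_j=m$ satisfies*
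$$\Big|\mathbb E\,\frac1n\sum_{j=1}^nx_j-\int x\,\mathrm dP\Big|\ge c\qquad\text{for all } n_0\le n\le e^{\sqrt L}.$$

**Theorem 4 (Classical Targets).** *Let $\mathcal X\subseteq\{x\in\mathbb R^d:x^1>0\}$. Suppose that near some point $z$ with $z^1=0$ we have $p(x)=(x^1)^\tau e^{\zeta(x)}$ for $x^1>0$, where $\tau>1$ and $\zeta$ is real-analytic at $z$. There is $c>0$ such that, for all large $n$ and all $2\le m\le\sqrt n$, i.i.d. SP-MCMC with $m_j=m$ satisfies*
$$\mathbb E\,W_1(\hat P_n,P)\ge c\,\varepsilon_n^{\tau+2},\qquad \mathbb E\,E_P(\hat P_n)\ge c\,\varepsilon_n^{2\tau+d+2},\qquad \varepsilon_n=\frac1{m(\log n)^{2(d+\tau-1)}} .$$

Theorem 4 covers all Gamma, Beta and Dirichlet distributions whose shape parameters exceed 2. For the Gamma distribution of shape 3, moving from one candidate to two raises the Wasserstein error from $O(n^{-1/2})$ to at least $c(\log n)^{-16}$.

## 6 Conclusion

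Greedy selection by IMQ KSD can turn exact samples into a point set that converges only logarithmically, while the KSD converges at the Monte Carlo rate. The proofs depend on the analyticity of the kernel. This supports including a finitely smooth component, as in the Matérn-based discrepancies of Kanagawa et al. (2022).

The results have several limitations. The constants are poor and the exponents are not claimed to be sharp, so nothing here contradicts the experiments of Chen et al. (2019) at $n=1000$. Theorems 1 and 2 are one-dimensional and use a score that is not twice differentiable; the exact Gaussian case remains open. Theorems 3 and 4 assume independent candidates and do not cover Markov chains of fixed length.

## A Supplementary Material

The constants $c,C>0$ may change from line to line.

### A.1 Proof of Theorem 1

We first prove three lemmas and a proposition about a wider class of sequences. Call an adapted sequence $x_1,\dots,x_n$ *$m$-greedy* if, for $j\ge2$,
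$$F_j(x_j)\le\min_{l\le m}F_j(Z_{j,l}),$$
where $(Z_{j,l})_{l\le m}\sim P^{\otimes m}$ is independent of the past $\mathcal F_{j-1}$. The expected gain from selection among these draws is
$$\Psi_j=\bar k-\mathbb E\big[\min_lF_j(Z_{j,l})\,\big|\,\mathcal F_{j-1}\big]\ge0 .$$
The first lemma uses the usual recursion for greedy methods (Chen et al., 2018), but keeps the gain.

**Lemma 1 (Selection Budget).** *For an $m$-greedy sequence with $m\ge2$, and for $t\le n$,*
$$\mathbb E\|g_t\|^2+2\sum_{j=2}^t\mathbb E\Psi_j\le k_0(x_1,x_1)+2t\bar k. \tag{4}$$
*Simultaneously for all Borel sets $A$ with $P(A)>0$,*
$$\Psi_j\ge\big(1-P(A^c)^{m-1}\big)\big(\bar k-P(F_j\mid A)\big), \tag{5}$$
*where $P(F_j\mid A)$ is the $P$-average of $F_j$ over $A$. Moreover,*
$$P|F_j-\bar k|\le2\Psi_j,\qquad P|\mathcal Ag_{j-1}|\le2\Psi_j+I. \tag{6}$$

*Proof.* Taking expectations in (2) and summing gives (4).

For (5), put $u=P(A^c)$ and $e=P(F_j\mid A)-\bar k$. Consider the rule that picks the first $Z_{j,l}$ in $A$, or $Z_{j,1}$ if there is none. Since $F_j-\bar k$ has mean zero, its expected value under this rule is
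$$(1-u^m)e-u^{m-1}(1-u)e=(1-u^{m-1})e .$$
This is at least $-\Psi_j$, which proves (5).

For the first bound in (6), take $A=\{F_j<\bar k\}$ and use $1-u^{m-1}\ge P(A)$. The second follows from $\mathcal Ag_{j-1}=(F_j-\bar k)-(|s|^2-I)/2$. ∎

For $\lambda\ge1$, call iteration $j$ *$\lambda$-regular* if $\Psi_j\le\lambda$ and $\|g_{j-1}\|\le n$. By (4) and Markov's inequality,
$$\frac1n\sum_{j=2}^n\Pr(j\text{ is not }\lambda\text{-regular})\le\frac{\bar k}\lambda+O(1/n). \tag{7}$$

The next lemma is a form of the familiar limited resolution of analytic kernels; compare Belkin (2018).

**Lemma 2 (Limited Resolution).**

*(a) There is $\rho_0\in(0,1]$ such that every $g\in\mathcal K$ extends holomorphically to the polydisc of radius $\rho_0$ about any real point, with $|g|\le C\|g\|$ there.*

*(b) Let $\mathcal X=\mathbb R$. At a $\lambda$-regular iteration, $|g_{j-1}^{(i)}|\le C(\log n)^i$ on $[-R-1,R+1]$ for $0\le i\le3$. The constant depends only on $k$, $\lambda$, and upper bounds for $I$ and for $1/p$ on $[-R-2,R+2]$.*

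*(c) For continuous $h\in L^2(\mathbb R)$, we have $\|h\|^2\le C\int|\hat h(\omega)|^2e^{C|\omega|}\,\mathrm d\omega$.*

*Proof.* (a) The function $\kappa$ is analytic at zero. The reproducing property and Cauchy's estimates give, for every multi-index $\nu$ and a suitable $\rho_0$,
$$|\partial^\nu g(x)|\le\|g\|\,|\partial^{2\nu}\kappa(0)|^{1/2}\le C\|g\|\,\nu!\,(2\rho_0)^{-|\nu|}.$$
Summing the Taylor series proves the claim.

(b) Write $g=g_{j-1}$. Since $p(x)g(x)=\int_{-\infty}^x\mathcal Ag\,\mathrm dP$, (6) gives $|g|\le C$ on $[-R-2,R+2]$. Fix $|x|\le R+1$. By (a) and $\|g\|\le n$, the Taylor polynomial of $g$ at $x$ of some degree $3\le N\le C\log n$ is within 1 of $g$ on $[x-\rho_0/2,x+\rho_0/2]$. By Bernstein's inequality, its $i$th derivative at the midpoint $x$ is at most $CN^i$ in absolute value. That derivative equals $g^{(i)}(x)$.

(c) We have $\kappa(z)=C\int_0^\infty t^{|\beta|-1}e^{-t-tz^2/\Lambda}\,\mathrm dt$. The spectral density is therefore
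$$\hat\kappa(\omega)=C\int_0^\infty t^{|\beta|-3/2}e^{-t-\Lambda\omega^2/(4t)}\,\mathrm dt\ge ce^{-C|\omega|},$$
as is seen by restricting to $1+|\omega|\le t\le2+|\omega|$. Finally, $\|h\|^2$ is a constant multiple of $\int|\hat h|^2/\hat\kappa$. ∎

For the rest of Appendices A.1 and A.2, put $m=\lceil(\log n)^{2a+1}\rceil$.

**Lemma 3 (Coupling).** *Let $P\in\mathcal L$. For large $n$, the output of a long search agrees with an $m$-greedy sequence on an event $\Omega_n$ of probability at least $1-1/n$.*

*Proof.* Only the Markov chain case needs an argument. Take $t=O(\log n)$ with $\rho^t\le n^{-4}$, so that $mt<m_j$ for large $n$. For a chain started at $y$, consider the states after $t,2t,\dots,mt$ transitions. Replacing them one at a time by independent draws shows that their joint law is within $Cn^{-4}(V(y)+m)$ of $P^{\otimes m}$ in total variation. Given the past, couple them maximally with $(Z_{j,l})_{l\le m}$.

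If all couplings before iteration $j$ succeed, then $\|g_i\|\le\|g_{i-1}\|+\|\xi_{Z_{i,1}}\|$ for $2\le i<j$. Every earlier point then satisfies
$$|s(x_i)|\le\|g_i-g_{i-1}\|\le2\|\xi_{x_1}\|+2\sum_{2\le l<j}\|\xi_{Z_{l,1}}\| .$$
The right side has expectation $O(n)$, and $V\le C(1+|s|)$. So the probability that the first failure occurs at $j$ is $O(n^{-3})$, and the probability of any failure is $O(n^{-2})$.

The required sequence follows SP-MCMC before the first failure, and from that iteration onwards takes the best of the $Z_{j,l}$. ∎

Let $\Pi_\delta$ denote piecewise linear interpolation on $\delta\mathbb Z$. The main step confines a positive fraction of the points to a set determined by the score alone.

**Proposition 1 (Location of Greedy Points).** *Let $P_0\in\mathcal L$ satisfy $\gamma(P_0)>c_k$. There are $R>1$ and $\eta,\epsilon_0,K>0$ with the following property. Let $P$ have score $s=s_0+u$, where $u$ is supported in $[-R-1,R+1]$ and $\|u\|_{C^1}\le\epsilon_0$. For $\delta\asymp(\log n)^{-a}$, put*
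$$S_n=\big\{x:\ 1/R\le|x|\le R,\ \ \operatorname{sgn}(x)(\Pi_\delta s-s)(x)\le K\delta^2\log^3n\big\}.$$
*Then $P\in\mathcal L$ and, for large $n$, every $m$-greedy sequence satisfies $\mathbb E\hat P_n(S_n)\ge\eta$.*

*Proof.* Put $w=\frac12\max(I+r,0)$, so that $Pw=\frac12(I+\gamma(P))$. For $P_0$ this exceeds $\bar k$. Hence there are $\Delta\in(0,1)$, $R>1$ and a continuous $\chi_0:\mathbb R\to[0,1]$, supported in $\{1/R\le|x|\le R\}$, such that
$$P(\chi_0w)>\bar k+4\Delta \tag{8}$$
when $P=P_0$.

As $\epsilon_0\to0$, we have $p/p_0\to1$ and $s-s_0\to0$ uniformly. For small $\epsilon_0$, every admissible $P$ therefore lies in $\mathcal L$ and satisfies (8). There is also a common bound $B\ge1$ for $\bar k$ and, on $[-R-2,R+2]$, for
$$w,\quad p,\quad 1/p,\quad |s|,\quad |s'|,\quad 1/P(A_x),\quad H(x):=p(x)/P(A_x).$$
Set $\eta=\Delta/B$.

**Sign of the coefficient.** Write $g=g_{j-1}$ and $\sigma_j(x)=\operatorname{sgn}(x)(g+s)(x)$. Since $\int_{A_x}\mathcal Ag\,\mathrm dP=-\operatorname{sgn}(x)p(x)g(x)$, we have the identity
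$$\bar k-P(F_j\mid A_x)=\tfrac12(I+r(x))+H(x)\sigma_j(x).$$
Let $\mathcal E_j$ be the event that $1/R\le|x_j|\le R$ and $\sigma_j(x_j)<-\eta$. Apply (5) with $A=A_{x_j}$, and recall that $\Psi_j\ge0$. This gives
$$(\chi_0w)(x_j)\le\frac{\Psi_j}{1-(1-1/B)^{m-1}}+\Delta+B\,\mathbb I[\mathcal E_j].$$

Take expectations and average over $j$. By (4), the first term on the right contributes at most $\bar k+o(1)$. Also by (4), the KSD tends to zero in probability. The weak convergence result in Section 2.1 and bounded convergence then show that the left side tends to $P(\chi_0w)$. From (8),
$$\frac1n\sum_{j=2}^n\Pr(\mathcal E_j)\ge3\eta-o(1). \tag{9}$$

**Local comparison.** Put $\lambda=B/\eta$ and $U=[-R-1,R+1]$. Call iteration $j$ *good* if $\mathcal E_j$ occurs, $j$ is $\lambda$-regular, and every point of $\delta\mathbb Z\cap U$ is within $\delta^2$ of some $Z_{j,l}\in U$. The last requirement fails with probability at most $C\delta^{-1}e^{-m\delta^2/B}=o(1)$. By (7) and (9), the expected fraction of good iterations is at least $2\eta-o(1)$.

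Fix a good iteration and write $x=x_j$. By Lemma 2(b), $F_j$ is $C\log^3n$-Lipschitz on $U$. Comparing $x$ with the draws near its two neighbouring grid points gives
$$(\Pi_\delta F_j-F_j)(x)\ge-C\delta^2\log^3n. \tag{10}$$
Up to a term that does not depend on $y$,
$$F_j(y)=(g+s)(x)\,s(y)+\big[g'(y)+s(x)g(y)\big]+(s(y)-s(x))(g(y)-g(x))+\tfrac12(s(y)-s(x))^2 .$$
The bracket has second derivative $O(\log^3n)$. The last two terms are $O(\delta^2\log n)$ when $|y-x|\le\delta$. So (10) becomes
$$\sigma_j(x)\operatorname{sgn}(x)(\Pi_\delta s-s)(x)\ge-C\delta^2\log^3n,$$
with $C$ uniform over admissible $P$. Since $\sigma_j(x)<-\eta$, we obtain $x\in S_n$ with $K=C/\eta$. ∎

We now specify (3), using the constants of Proposition 1.

- Let $\chi$ be smooth and odd, with $0\le\chi\le1$ on $(0,\infty)$. On that half-line it equals 1 on $[1/(2R),R+1/2]$ and is supported in $[1/(4R),R+1]$.
- For a small $\theta$, to be chosen below, let $\psi$ be smooth, even and 1-periodic, with $0\le\psi\le1=\psi(0)$. It vanishes at distance more than $\theta$ from $\mathbb Z$.
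- Let $b\ge2$ be an integer with $\|\psi''\|_\infty\le(b^{1-\alpha}-1)/4$.

Since $\sum_i\delta_i^\alpha\min(1,t/\delta_i)\le Ct^\alpha$, the perturbation in (3) has $C^{1,\alpha}$ norm at most $C\epsilon$, uniformly in $J$. We choose $\epsilon$ last, small enough for Proposition 1 to apply.

Put $\varphi_i(x)=|\chi(x)|\psi(x/\delta_i)$. The support of $\varphi_i$ has Lebesgue measure $O(R\theta)$, so
$$P_J\varphi_i\le C_0\theta\qquad\text{for all }i\text{ and }J, \tag{11}$$
where $C_0$ depends only on $R$ and $B$.

Let $i(n)$ be the least $i$ such that
$$(K+\|s_0''\|_\infty)\,\delta_i^{1-\alpha}\log^3n\le\epsilon/4 .$$
This index does not depend on $J$, and $\delta_{i(n)}\asymp(\log n)^{-a}$.

Suppose that $n$ is large and $i=i(n)\in J$. Write $\delta=\delta_i$ and take $1/R\le|x|\le R$, so that $\chi=\operatorname{sgn}(x)$ on the grid cell containing $x$. For $l\ge i$, the function $\psi(\cdot/\delta_l)$ equals its maximum 1 on all of $\delta\mathbb Z$. The scales $l>i$ therefore make a non-negative contribution to $\operatorname{sgn}(x)(\Pi_\delta s-s)(x)$. The scales $l<i$ contribute at most
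$$\epsilon\,\delta^2\|\psi''\|_\infty\sum_{l<i}\delta_l^{\alpha-1}\le\tfrac14\epsilon\,\delta^{1+\alpha}$$
in absolute value. Hence
$$\operatorname{sgn}(x)(\Pi_\delta s-s)(x)\ge\epsilon\,\delta^{1+\alpha}\big(\tfrac34-\psi(x/\delta)\big)-\|s_0''\|_\infty\delta^2 .$$
By the definition of $i(n)$, it follows that $\varphi_{i(n)}\ge1/2$ on $S_n$.

For a long search with target $P_J$, put $Q_n=\mathbb E[\hat P_n\mid\Omega_n]$. Proposition 1 and Lemma 3 now give
$$Q_n\varphi_{i(n)}\ge\eta/3\qquad\text{for all large }n\text{ with }i(n)\in J. \tag{12}$$

*Proof of Theorem 1.* Take $J=\mathbb N$ and $\theta\le\eta/(8C_0)$. By (11) and (12), for large $n$,
$$\mathbb E\hat P_n\varphi_{i(n)}-P\varphi_{i(n)}\ge\eta/8 .$$
The function $\varphi_{i(n)}$ is supported in a fixed interval and has derivative $O((\log n)^a)$. Kantorovich duality and (1) give both lower bounds for $\mathbb E\hat P_n$. Convexity transfers them to the expected distances. The KSD bound follows from (4) and Lemma 3. ∎

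### A.2 Proof of Theorem 2

We use (3) with a sparse set $J$, and express the error in $f$ through a Stein equation.

**The Stein solution.** For $P\in\mathcal L$ put
$$G_P(x)=\frac1{p(x)}\int_x^\infty(f-Pf)\,\mathrm dP,\qquad\text{so that}\qquad G_P'+sG_P=Pf-f .$$
Choose $\ell$ so that $G_{P_0}(0)=0$. This is possible because the mean of $P_0$ on $(0,\infty)$ exceeds its overall mean. If $P_0$ is symmetric, then $\ell=0$ and every $P_J$ is symmetric.

The function $p_0G_{P_0}$ vanishes at $\pm\infty$, and its derivative has sign pattern $-,+,-$. It therefore has exactly one zero, and $\operatorname{sgn}(x)G_{P_0}(x)>0$ for $x\ne0$. After decreasing $\epsilon_0$, there is $B_1$ such that every admissible $P$ satisfies
$$1/B_1\le\operatorname{sgn}(x)G_P(x)\le B_1\qquad\text{on the support of }\chi. \tag{13}$$
Choose $\theta\le\eta/(12B_1^2C_0)$, and then $b$ and $\epsilon$ as before.

If $P\in\mathcal L_\infty$, each derivative of $G=G_P$ of positive order is bounded. To see this, note that strong log-concavity gives
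$$\int_{A_x}|y|^i\,\mathrm dP(y)\le C_i\,p(x)|x|^{i-1}\qquad\text{for large }|x|.$$
Thus $G=O(1+|x|)$, and the differential equation shows that each derivative grows at most polynomially. For $q\ge1$,
$$(pG^{(q)})'=-p\Big(f^{(q)}+\sum_{i=1}^q\binom qi s^{(i)}G^{(q-i)}\Big).$$
By induction the bracket is $O(1+|x|)$. Integrating over $A_x$ gives $G^{(q)}=O(1)$.

**Smoothing.** The next step follows the smoothing method of Gorham & Mackey (2017). Fix a finite set $\tilde J$, and put $\tilde P=P_{\tilde J}\in\mathcal L_\infty$ and $G=G_{\tilde P}$. Let $\mathcal A$ be the Stein operator of any $P_J$. Suppose that a probability measure $Q$ satisfies
$$Q(x^2)\le M,\qquad |Q(\mathcal Ah)|\le Mn^{-1/2}\|h\|\quad\text{for all }h\in\mathcal K. \tag{14}$$
We claim that, for large $n$,
$$Q(\mathcal AG)\le C(\log n)^{-2a}, \tag{15}$$
where $C$ and the threshold for $n$ may depend on $\tilde J$ and $M$, but not on $J$ or $Q$.

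Let $\chi_1:\mathbb R\to[0,1]$ be smooth, equal to 1 on $[-1,1]$ and supported in $[-2,2]$. Put $T=n^{1/10}$ and $G_T=\chi_1(\cdot/T)G$. For large $|x|$ we have $s=s_0$ and $sG\le0$. Therefore
$$\mathcal AG-\mathcal AG_T\le C\,\mathbb I[|x|>T],$$
and the right side has $Q$-integral at most $CM/T^2$.

Each derivative of $G_T$ of positive order is bounded uniformly in $T$, and $\|G_T\|_{L^2}\le Cn^{3/20}$. Take an even Schwartz function $\varrho$ whose Fourier transform equals 1 near zero and is supported in $[-1,1]$. Put $h=G_T*N\varrho(N\cdot)$ with $N=c\log n$. For small $c$, Lemma 2(c) gives $\|h\|\le Cn^{1/4}$. All moments of $\varrho$ of positive order vanish, so Taylor's theorem gives
$$\|h-G_T\|_\infty+\|h'-G_T'\|_\infty\le C_qN^{-q}\qquad\text{for every }q\ge1.$$
Thus $Q(\mathcal AG_T)\le Cn^{-1/4}+C_qN^{-q}\,Q(1+|s|)$, which proves (15).

**Choice of scales.** Fix $M$ so large that two conditions hold for every $J$. First, $Q(x^2)>M$ implies $Qf\ge P_Jf+1$. Second, $Q_n$ satisfies the second bound in (14). The latter is possible by (4), because $|Q_n(\mathcal Ah)|\le\|h\|\,\mathbb E[\|g_n\|\mid\Omega_n]/n$.

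Choose $n_1<n_2<\cdots$ recursively, writing $i_t=i(n_t)$. At stage $t$ put $\tilde J=\{i_1,\dots,i_{t-1}\}$. Take $n_t$ so large that $i_t>i_{t-1}$, that (15) applies, and that its right side is at most $\delta_{i_t}^{1+\alpha}/t$. This is possible because $a(1+\alpha)<2a$. Finally, put $J=\{i_1,i_2,\dots\}$ and $P=P_J$.

**Overall bound.** Fix a large $t$. Write $n=n_t$ and $\delta=\delta_{i_t}$, and let $\tilde P$ and $G$ be those of stage $t$. Let $v$ be the score of $P$ minus the score of $\tilde P$. Then $\mathcal AG=\tilde Pf-f+vG$. Since $P(\mathcal AG)=0$,
$$f-Pf=vG-P(vG)-\mathcal AG .$$
By (13), every term of the series for $vG$ is non-negative. From (11)–(13) and the choice of $\theta$,
$$Q_n(vG)\ge\frac{\epsilon\eta}{3B_1}\delta^{1+\alpha},\qquad P(vG)\le2\epsilon B_1C_0\theta\,\delta^{1+\alpha}\le\frac{\epsilon\eta}{6B_1}\delta^{1+\alpha}.$$
If $Q_n(x^2)\le M$, then (15) gives
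$$Q_nf-Pf\ge\Big(\frac{\epsilon\eta}{6B_1}-\frac1t\Big)\delta^{1+\alpha}.$$
Otherwise $Q_nf-Pf\ge1$. Since $f$ is bounded below and $\Pr(\Omega_n)\ge1-1/n$, in both cases
$$\mathbb E\hat P_nf-Pf\ge c\,\delta^{1+\alpha}-C/n .$$
As $\delta\asymp(\log n)^{-a}$, the theorem follows. ∎

### A.3 Proof of Theorem 3

The output of i.i.d. SP-MCMC with $m_j=m\ge2$ is $m$-greedy. A selected candidate must be no worse than any fixed competitor, so
$$\Pr(x_j\in\mathrm dx\mid\mathcal F_{j-1})\le m\,P\{F_j\ge F_j(x)\}\,P(\mathrm dx)\le m\,P(\mathrm dx). \tag{16}$$
This proof and the next use the preference for small scores identified by Bénard et al. (2023). Lemmas 1 and 2 show that the interaction term $\mathcal Ag_{j-1}$ cannot cancel that preference on fine scales.

**The target.** Let $M$ be a large constant and put $\theta=M^{-2}$. Let $\psi:\mathbb R\to[0,1]$ be smooth and 1-periodic, equal to 1 on $[0,\theta]$, and supported within $\theta/(20m)$ of $[0,\theta]+\mathbb Z$. Its mean $\bar\psi$ lies in $[\theta,2\theta]$. Define
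$$s(x)=-x+M(\psi(Lx)-\bar\psi).$$
The perturbation is bounded and has a primitive of size $O(1/L)$, so $P$ has the stated properties. For $L$ large in terms of $M$, we have $I\le10$.

Choose $R$ so that the standard normal mass outside $[-R,R]$ is at most $1/(20m)$. Put
$$A=\{x:\ |x|\le R,\ Lx\in[0,\theta]+\mathbb Z\}.$$
By periodic averaging, for large $L$,
$$P(A)\le\theta,\qquad P(\{\psi(L\cdot)>0\}\setminus A)\le\theta/(5m).$$
By (7), there is $\lambda$, independent of $M$ and $L$, such that the expected fraction of iterations that are not $\lambda$-regular is at most $1/(10m)$ for $n\ge n_0(M)$.

**Depletion of $A$.** Consider a regular iteration and write $g=g_{j-1}$. In this step, constants do not depend on $M$ or $L$. On $U=[-R-1,R+1]$, Lemma 2(b) gives $|g|\le C$ and $|g''|\le C\log^2n\le CL$. Since $g'=\mathcal Ag-sg$, (6) gives $\int_U|g'|\le C$.

On each period cell of length $1/L$ in $U$, we therefore have $\sup|g'|\le L\int_{\rm cell}|g'|+C$. Summing over the cells yields $\int_A|g'|\le C\theta$. So $|g'|\le M$ on $A$, apart from a subset of measure at most $C\theta/M$.

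On the rest of $A$ we have $F_j\ge M^2/4$ for large $M$, because $|s-M|\le R+1$ there. By (6), $P\{F_j\ge M^2/4\}\le C/M^2$. Hence (16) gives
$$\Pr(x_j\in A\mid\mathcal F_{j-1})\le Cm\theta/M\le\theta/10,$$
once $M$ is fixed large enough. Adding the irregular iterations, the complement of $A$ and the first point, we obtain
$$\mathbb E\hat P_n\psi(L\cdot)\le\frac\theta{10}+\frac\theta{10}+\frac\theta5+\frac1n\le\frac\theta2 .$$
It follows that $\mathbb E\hat P_n(s+x)\le-1/(2M)$.

**The mean.** By Lemma 2(c), $h(x)=e^{-x^2/T^2}$ lies in $\mathcal K$. Choose $T$, independently of $L$, so that $mP|\mathcal Ah-s|\le1/(8M)$. By (4) and (16),
$$|\mathbb E\hat P_ns|\le\frac1{8M}+O(n^{-1/2})\le\frac1{6M},$$
after increasing $n_0$ independently of $L$. The expected sample mean is therefore at most $-1/(3M)$. The mean of $P$ tends to zero as $L\to\infty$, so the theorem holds with $c=1/(4M)$. ∎

### A.4 Proof of Theorem 4

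By (7) and $m\le\sqrt n$, we may take $\lambda=Cm$ so that the expected fraction of iterations that are not $\lambda$-regular is at most $1/(4m)$. Consider a regular iteration and write $g=g_{j-1}$.

**Bound on the interaction term.** The function
$$u=x^1\mathcal Ag=\tau g^1+x^1(\nabla\cdot g+g\cdot\nabla\zeta)$$
is holomorphic and bounded by $Cn$ on a fixed polydisc about $z$, by Lemma 2(a). Take a small fixed cube $U=(0,\rho_1)\times U'$ whose face $\{x^1=0\}$ is centred at $z$. On $U$, the function $u$ is within 1 of a Taylor polynomial $q$ of degree $N\le C\log n$. By (6),
$$\int_U|q|\,(x^1)^{\tau-1}\,\mathrm dx\le C(1+P|\mathcal Ag|)\le Cm .$$

Markov's inequality for polynomials gives $\sup_U|\nabla q|\le CN^2\sup_U|q|$. So $|q|$ is at least half its supremum on some subcube of side $cN^{-2}$. The integral of $(x^1)^{\tau-1}$ over that subcube is at least $cN^{-2(d+\tau-1)}$. Therefore
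$$\sup_U|u|\le Cm(\log n)^{2(d+\tau-1)}=C/\varepsilon_n .$$

**Depletion of a boundary strip.** Let $S=(0,c_1\varepsilon_n)\times U'$, with $c_1$ a small constant. On $S$,
$$F_j(x)\ge\frac{\tau^2}{4(x^1)^2}-\frac{C}{\varepsilon_nx^1}\ge\varepsilon_n^{-2}.$$
By (6), $P\{F_j\ge\varepsilon_n^{-2}\}\le Cm\varepsilon_n^2$. By (16), the conditional density of $x_j$ with respect to $P$ is then at most $Cm^2\varepsilon_n^2\le1/4$ on $S$, for large $n$.

At irregular iterations that density is at most $m$. Also $x_1\notin S$ for large $n$. Averaging over the iterations shows that
$$\mathbb E\hat P_n\le\tfrac12P\quad\text{as measures on }S .$$

**The test function.** Fix non-negative smooth functions $\chi_2$ and $\chi_3$, not identically zero and compactly supported in $(0,c_1)$ and $U'$ respectively. Put
$$\varphi(x)=\varepsilon_n\,\chi_2(x^1/\varepsilon_n)\,\chi_3(x^2,\dots,x^d),$$
omitting the last factor when $d=1$. Then $\varphi$ is $C$-Lipschitz, and
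$$P\varphi-\mathbb E\hat P_n\varphi\ge\tfrac12P\varphi\ge c\,\varepsilon_n^{\tau+2}.$$
This proves the Wasserstein bound. By scaling, $\int|\hat\varphi|^2|\omega|^{d+1}\,\mathrm d\omega\le C\varepsilon_n^{2-d}$. The energy bound follows from (1) and Jensen's inequality. ∎
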